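# NECESSARY AND SUFFICIENT CONDITIONS FOR THE REDUCED BOOTSTRAP OF THE MEDIAN AND OTHER QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reduced bootstrap keeps only the resamples whose number of distinct observations lies in a window $[k_1,k_2]$. We consider a sample quantile from a population with a positive continuous density near that quantile. The distribution estimator is consistent if and only if the distance from $1-e^{-1}$ to $[k_1/n,k_2/n]$ tends to zero or, equivalently, the retained fraction of resamples is $e^{-o(n)}$. For the median, the variance estimator is consistent for all such populations if and only if, in addition, $\liminf k_1/n>1/2$. We also find the exact trade-off between $k_1$ and a family of logarithmic moment conditions. When the distribution function has a bounded second derivative near the quantile, we characterize the windows that attain the almost sure rate of the ordinary bootstrap. In that case, for the median and suitable windows, a nonrandom rescaling gives variance estimators that need no tail condition and have smaller asymptotic variance than the ordinary bootstrap.

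*Key words and phrases:* Berry–Esseen bound, bootstrap, log-concavity, sample quantile, Stirling numbers, variance estimation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with distribution function $F$ and quantile function $Q$. Fix $0<\xi<1$, the median being the case $\xi=1/2$. Put $\theta=Q(\xi)$, $h=\lceil n\xi\rceil$ and $\theta_n=X_{h:n}$, where $X_{j:n}$ is the $j$th order statistic. Suppose that

$$F \text{ has a continuous derivative } f \text{ near }\theta,\text{ and } f(\theta)>0. \tag{1}$$

Then $Z_n=\sqrt n(\theta_n-\theta)$ has the limit law $N(0,\sigma^2)$, where $\sigma=\tau/f(\theta)$ and $\tau^2=\xi(1-\xi)$. The bootstrap estimates the law of $Z_n$ consistently (Bickel and Freedman (1981)). Under the stronger condition

$$F \text{ has a bounded second derivative near }\theta,\text{ and } f(\theta)>0, \tag{2}$$

its Kolmogorov error is almost surely $O(n^{-1/4}(\log\log n)^{1/2})$ (Singh (1981, Theorem 2)). The bootstrap variance, however, can diverge unless a tail condition is imposed (Ghosh, Parr, Singh and Babu (1984), Babu (1986)).

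Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), henceforth JMP, avoid the tail condition by keeping only the resamples whose number $\nu_n$ of distinct observations lies in $[k_1,k_2]$. This reduced bootstrap (RB) extends a proposal of Jiménez-Gamero, Muñoz-García and Muñoz-Reyes (1998). Let $p=1-e^{-1}$, and define

$$\kappa_n=\text{the point of }[k_1/n,k_2/n]\text{ nearest to }p,\qquad d_n=|\kappa_n-p|.$$

For the median, JMP prove consistency under any of four conditions, C.1–C.4. Each of these forces $d_n=O((\log n/n)^{1/2})$ and retains a fraction of the resamples of order at least $1/n$. They obtain Singh's rate under C.1–C.3, and they leave open whether the window affects asymptotic efficiency. The RB for means is the subject of Jiménez-Gamero, Muñoz-García and Cubiles-de-la-Vega (2006), a paper we have not been able to consult.

In this paper we replace the conditions of JMP by necessary and sufficient ones.

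- Under (1), the RB distribution is consistent if and only if $d_n\to0$.
- Under (2), it attains Singh's rate if and only if $d_n=O(n^{-1/4}(\log\log n)^{1/2})$.
- The RB variance is consistent for every $F$ satisfying (1) if and only if $d_n\to0$ and $\liminf k_1/n>\max(\xi,1-\xi)$.

We also settle the efficiency question, in the sense of limit laws of the errors. Under (2), all the windows covered by the variance theorem of JMP have the same limit laws. Other windows, after rescaling, do strictly better.

JMP use Edgeworth expansions for conditioned Poisson variables, whose remainder has to be small compared with the probability of the window. We use log-concavity instead, which gives finite sample bounds for every window. We then condition on the unordered resampling weights, as Mason and Newton (1992) and Præstgaard and Wellner (1993) do for exchangeable weights in general.

Section 2 introduces the scale factor of a window, and Section 3 gives a normal approximation for the RB mean. Sections 4 and 5 treat the distribution and the variance of the sample quantile. Section 6 concerns efficiency. The auxiliary lemmas are in the Appendix.

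## 2. The Reduced Bootstrap and Its Scale Factor

Let $n\ge2$, and let $1\le k_1\le k_2\le n$ be nonrandom integers depending on $n$. Let the labels $J_1,\ldots,J_n$ be independent and uniform on $\{1,\ldots,n\}$, independently of the data. The resample is $X_{J_1:n},\ldots,X_{J_n:n}$. Write $\nu_{r,n}$ for the number of distinct values among $J_1,\ldots,J_r$, so that $\nu_n=\nu_{n,n}$.

We use $P_*$ for probability given the data, and $P_\circ$, $E_\circ$, $\mathrm{var}_\circ$ when we also condition on $k_1\le\nu_n\le k_2$. The weights $N_i=\#\{a:J_a=i\}$ are exchangeable under $P_\circ$. The resample quantile is $\theta_n^*=X_{R:n}$, where $R$ is the $h$th smallest label. The law of $R$ does not depend on the data.

Put $\xi_0=\min(\xi,1-\xi)$. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $\xi$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\|\cdot\|$ is the supremum norm.

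Let $\alpha_r=P(k_1\le\nu_{r,n}\le k_2)$, so that $\alpha_n$ is the retained fraction of resamples. The *scale factor* of the window is

$$\rho_n=\alpha_{n-1}/\alpha_n .$$

It equals 1 for the ordinary bootstrap and vanishes only when $k_1=n$. Ratios of this kind occur in the moment calculations of JMP (Lemmas 7.3 and 7.5 there).

The function $g(t)=(1-e^{-t})/t=\int_0^1e^{-ts}\,ds$ is convex and strictly decreasing, with $g(0)=1$ and $g(1)=p$. Let $\lambda$ be its inverse. We show in Lemma 7.3 that, for every window,

$$|g(\rho_n)-\kappa_n|\le 3n^{-1/2},\qquad c\,\frac{1-\kappa_n}{\kappa_n}\le\rho_n\le C\,\frac{1-\kappa_n}{\kappa_n}. \tag{3}$$

Hence $\rho_n=\lambda(\kappa_n)+O(n^{-1/2})$, uniformly for $\kappa_n$ in compact subsets of $(0,1)$. For $k_1<n$ put

$$\varepsilon_n=\{n\kappa_n(1-\kappa_n)\}^{-1/2},\qquad m_n=\tau(n\rho_n)^{1/2}.$$

The second part of (3) gives

$$n^{-1/2}+m_n/n+1/m_n\le C\varepsilon_n. \tag{4}$$

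If $k_1=k_2=k$, then $\rho_n=nS(n-1,k)/S(n,k)$, where $S$ denotes the Stirling numbers of the second kind. This is the unbiased estimator of a truncated Poisson parameter due to Tate and Goen (1958). For $k/n$ bounded away from 0 and 1, its closeness to $\lambda(k/n)$ is known from saddle point analysis (Good (1961), Amri and Chassaing (2019)).

## 3. A Preliminary Bound for the Mean

Let $\bar X_n$ and $\bar X_n^*$ be the sample and resample means. Put $s_n^2=n^{-1}\sum(X_i-\bar X_n)^2$ and $\beta_n=n^{-1}\sum|X_i-\bar X_n|^3/s_n^3$.

**Theorem 3.1.** *For every window with $k_1<n$ and all data with $s_n>0$, we have $\mathrm{var}_\circ(\sqrt n\bar X_n^*)=\rho_ns_n^2$ and*

$$\sup_x\left|P_\circ\{\sqrt n(\bar X_n^*-\bar X_n)\le x\rho_n^{1/2}s_n\}-\Phi(x)\right|\le C\beta_n\varepsilon_n,$$

*where $C$ is an absolute constant.*

**Proof.** We use the theorem of Bolthausen (1984). Let $\sum a_i=\sum b_i=0$, let $\Pi$ be a uniform random permutation, and suppose that $s^2=\sum a_i^2\sum b_i^2/(n-1)>0$. Then $\sum a_ib_{\Pi(i)}$ has mean 0 and variance $s^2$, and

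$$\sup_x\Big|P\Big(\sum a_ib_{\Pi(i)}\le xs\Big)-\Phi(x)\Big|\le \frac{C}{ns^3}\sum|a_i|^3\sum|b_i|^3 .$$

Condition on the unordered weights, and take $a_i=(X_{i:n}-\bar X_n)/s_n$ and $b_i=N_i-1$. Put $V=n^{-1}\sum b_i^2$ and $v=(1-1/n)\rho_n$. Then $s^2=n\rho_nV/v$. Lemma 7.2 gives $E_\circ V=v$, which proves the variance formula.

On the event $V\ge v/2$, the conditional distribution function of $(n\rho_n)^{-1/2}\sum a_ib_i$ differs from $\Phi$ by at most

$$C\beta_n(n\rho_n)^{-3/2}\sum|N_i-1|^3+C|V/v-1| .$$

On the complementary event it differs by at most $1\le2|V/v-1|$. By Lemma 7.2, $E_\circ|N_1-1|^3\le v+v^2$ and $E_\circ|V/v-1|\le2(n\rho_n)^{-1/2}$. Taking expectations and using $\beta_n\ge1$, we obtain the bound $C\beta_n\{(\rho_n/n)^{1/2}+(n\rho_n)^{-1/2}\}$. The result follows from (3). ∎

If $F$ is nondegenerate and $E|X_1|^3<\infty$, the error without the factor $\rho_n^{1/2}$ is therefore almost surely $O(d_n+n^{-1/2})$. Under C.3 and C.4 this is $O((\log n/n)^{1/2})$. The corresponding orders in Theorem 3.1 of JMP are $O(n^{-1/4}(\log\log n)^{1/2})$ and $o(1)$.

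## 4. Consistency of the RB Distribution Estimator

Let $T_n=\sqrt n(\theta_n^*-\theta_n)$. Denote its distribution functions under $P_\circ$ and $P_*$ by $H_n^\circ$ and $H_n^*$, and that of $Z_n$ by $H_n$. We first find the order of the change caused by reducing the bootstrap.

**Theorem 4.1.** *If (1) holds then, almost surely, for all large $n$ and all windows,*

$$c\,d_n-Cn^{-1/2}\le\|H_n^\circ-H_n^*\|\le C(d_n+n^{-1/2}).$$

**Proof.** We have $H_n^\circ(x)=P_\circ(R\le j)$ and $H_n^*(x)=P_*(R\le j)$, where $j$ is the number of observations not exceeding $\theta_n+x/\sqrt n$.

The upper bound is trivial when $d_n>1/4$. When $d_n\le1/4$, we have $\varepsilon_n\le Cn^{-1/2}$ and, by (3), $|\log\rho_n|\le C(d_n+n^{-1/2})$. Apply Lemma 7.5(b) to the given window and to the window $[1,n]$. The bound follows because $\sup_t|\Phi(at)-\Phi(t)|\le C|\log a|$ for $a>0$.

For the lower bound, let $A=\{|R-h|\le\tau\sqrt n\}$. Almost surely, for large $n$, the observations near $\theta$ are distinct, and $A$ is then the event that $T_n$ lies in a certain interval. Thus

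$$2\|H_n^\circ-H_n^*\|\ge|P_\circ(A)-P_*(A)|.$$

Put $a(\kappa)=2\Phi(\lambda(\kappa)^{-1/2})-1$, with $a(0)=0$ and $a(1)=1$. This function is continuous on $[0,1]$ and has a continuous positive derivative on $(0,1)$. If $d_n\le1/4$, Lemma 7.5(b) gives

$$P_\circ(A)-P_*(A)=a(\kappa_n)-a(p)+O(n^{-1/2}),$$

as required. By Lemma 7.5(d), $P_\circ(A)\to a(\kappa)$ along any sequence of windows with $\kappa_n\to\kappa$. Compactness then shows that $|P_\circ(A)-P_*(A)|\ge c$ for all large $n$ and all windows with $d_n>1/4$. ∎

**Theorem 4.2.** (a) *If (1) holds, the following are equivalent:*

(i) *$\|H_n^\circ-H_n\|\to0$ almost surely;*

(ii) *$\|H_n^\circ-H_n\|\to0$ in probability;*

(iii) *$d_n\to0$;*

(iv) *$n^{-1}\log P(k_1\le\nu_n\le k_2)\to0$.*

(b) *If (2) holds, then $\|H_n^\circ-H_n\|=O(n^{-1/4}(\log\log n)^{1/2})$ almost surely if and only if $d_n=O(n^{-1/4}(\log\log n)^{1/2})$.*

**Proof.** Lemmas 7.5(d) and 7.6(a), applied to the window $[1,n]$, give $\|H_n^*-H_n\|\to0$ almost surely. Theorem 4.1 and the triangle inequality then show that (i), (ii) and (iii) are equivalent. The equivalence with (iv) is Lemma 7.4. Part (b) follows in the same way from Singh's bound for $\|H_n^*-H_n\|$, quoted after (2). ∎

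In particular, Singh's rate holds under C.4. It also holds for windows that retain only a fraction $\exp(-\sqrt n)$ of the resamples, since inequality (9) below then gives $d_n=O(n^{-1/4})$.

## 5. Consistency of the RB Variance Estimator

Let $\hat\sigma_n^2=\mathrm{var}_\circ(T_n)$. Its target is $\sigma^2$, since under (1) alone $Z_n$ need not have a finite variance.

Let $\psi$ be nondecreasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi\not\equiv0$. Let $\mathcal F_\psi$ be the class of all $F$ that satisfy (1) and $E\psi(\log(1+|X_1|))<\infty$. A bounded $\psi$ imposes no tail condition. The protection that the window gives against extreme observations is measured by

$$u_n=n^{-1}\max\{1,\;k_1-n(1-\xi_0)\}\in(0,1/2].$$

**Theorem 5.1.** *The following are equivalent:*

(i) *$\hat\sigma_n^2\to\sigma^2$ almost surely for every $F\in\mathcal F_\psi$;*

(ii) *$\hat\sigma_n^2\to\sigma^2$ in probability for every $F\in\mathcal F_\psi$;*

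(iii) *$d_n\to0$ and $\liminf u_n\psi(n\log(1/u_n))>0$.*

**Proof.** Clearly (i) implies (ii).

*Step 1: (iii) implies (i).* By Theorem 4.2, the RB law of $T_n$ converges to $N(0,\sigma^2)$ almost surely. It remains to prove that $T_n^2$ is uniformly integrable.

Let $D=\min(R,n+1-R)$ and $\eta=4^{-2/\xi_0}$. Lemmas 7.5(c) and 7.6(b) give $E_\circ\{T_n^4I(D>\eta n)\}=O(1)$ almost surely. Lemma 7.5(a) gives $D\ge nu_n$. So only the values $D=j$ with $nu_n\le j\le\eta n$ need attention.

If $D\le j$, at least $\xi_0n$ labels fall among the lowest $j$ values, or at least $\xi_0n$ fall among the highest $j$. Hence $P_*(D\le j)\le2^{n+1}(j/n)^{\xi_0n}$. By Lemma 7.4, $\alpha_n\ge2^{1-n}$ for large $n$. Therefore

$$P_\circ(D\le j)\le4^n(j/n)^{\xi_0n}\le(j/n)^{\xi_0n/2},\qquad j\le\eta n. \tag{5}$$

Put $Y_i=\log(1+|X_i|)$, $b=\xi_0/8$ and $y_j=bn\log(n/j)$, so that $y_j\ge bn$. By concavity, $\psi(y)/y$ is nonincreasing. Thus

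$$u\psi(n\log(1/u))=u\log(1/u)\cdot\frac{\psi(n\log(1/u))}{\log(1/u)}$$

is a product of two nondecreasing functions of $u\in(0,1/e]$. It follows from (iii) that, for some $\delta>0$ and all large $n$,

$$(j/n)\psi(y_j)\ge b\,u_n\psi(n\log(1/u_n))\ge\delta,\qquad nu_n\le j\le\eta n.$$

The strong law gives $\sum_{i\le n}\psi(Y_i)I(Y_i>bn)=o(n)$ almost surely. Consequently, almost surely for large $n$ and all these $j$,

$$\#\{i\le n:Y_i>y_j\}\le o(n)/\psi(y_j)<j .$$

When $D=j$, at least $j$ observations have absolute value at least $|\theta_n^*|$. So $1+|\theta_n^*|\le e^{y_j}=(n/j)^{\xi_0n/8}$. Together with (5), this yields

$$E_\circ\{T_n^2I(D\le\eta n)\}\le n^2(1+|\theta_n|)^2\eta^{\xi_0n/4}\to0 .$$

*Step 2: (ii) implies $d_n\to0$.* Take $F$ uniform on $[0,1]$, and suppose that $\kappa_n\to\kappa\ne p$ along a subsequence.

If $\kappa>0$, then (11) and Lemma 7.5(c),(d) give $\hat\sigma_n^2\to\lambda(\kappa)\sigma^2\ne\sigma^2$ almost surely.

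If $\kappa=0$, then (11) and Lemma 7.5(d) give $\sup_yP_\circ(|T_n-y|\le K)\to0$ for every $K$. Chebyshev's inequality then forces $\hat\sigma_n^2\to\infty$. Both cases contradict (ii).

*Step 3: (ii) implies the second condition in (iii).* Suppose that $d_n\to0$ and that this condition fails. Since $\psi(n\log(1/u_n))\ge\psi(\log2)>0$, there is an infinite set $\mathcal N$ of sample sizes with

$$\sum_{n\in\mathcal N}u_n\psi(n\log(1/u_n))<\infty,\qquad 12\sum_{n\in\mathcal N}u_n<\xi_0/2 .$$

Assume first that $\xi\le1/2$. For each $n\in\mathcal N$, let $F$ put mass $12u_n$ at $-z_n$, where $z_n=u_n^{-n}-1$. Spread the remaining mass uniformly on $[0,1]$. Then $F\in\mathcal F_\psi$ and $0<\theta<1$.

For large $n\in\mathcal N$, put

$$j=\lceil nu_n\rceil+1,\qquad k=\min(k_2,\,j+n-h),\qquad l=k-j.$$

The definition of $u_n$ gives $k_1\le j+n-h$, so $k$ lies in the window. Also $j\le3nu_n\le h$. Since $k_2\ge np-o(n)$, we have $n/3\le l\le n-h$.

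Consider the label sequences whose first $h$ terms map onto $\{1,\ldots,j\}$ and whose other terms map onto $\{j+1,\ldots,k\}$. They have $\nu_n=k$ and $R=j$. For $s\le r$, the number of surjections from $r$ points onto $s$ points is at least $s!\,s^{r-s}\ge e^{-s}s^r$. As $u_n\to0$ along $\mathcal N$, we obtain

$$P_\circ(R=j)\ge e^{-k}(j/n)^h(l/n)^{n-h}\ge(3e)^{-n}u_n^h\ge u_n^n .$$

The number of observations not exceeding $-z_n$ is binomial, with mean at least $12nu_n\ge12$. By Chebyshev's inequality it is at least $3nu_n\ge j$ with probability at least $1/2$. On that event, $P_\circ(\theta_n^*\le-z_n)\ge u_n^n$. Moreover, $P_\circ(\theta_n^*\ge0)\to1$ almost surely, by Theorem 4.2. Hence, with probability at least $1/2-o(1)$,

$$\hat\sigma_n^2\ge z_n^2\,P_\circ(\theta_n^*\le-z_n)\,P_\circ(\theta_n^*\ge0)\ge\tfrac12u_n^n(u_n^{-n}-1)^2\to\infty .$$

This contradicts (ii). For $\xi>1/2$, reflect $F$ about zero, reverse the order of the labels, and replace $h$ by $n+1-h$. ∎

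**Corollary 5.1.** *The estimator $\hat\sigma_n^2$ is consistent for every $F$ satisfying (1) if and only if $d_n\to0$ and $\liminf k_1/n>\max(\xi,1-\xi)$. Such windows exist if and only if $e^{-1}<\xi<1-e^{-1}$.*

**Proof.** Take $\psi(y)=\min(y,1)$. For the last assertion, note that $k_1/n\le\kappa_n$. ∎

Thus no window makes the RB variance of a quartile consistent for all these populations. Theorem 6.2 will remove this obstacle by rescaling.

For an intermediate example, take the median, $\psi(y)=y^\gamma$ with $0<\gamma<1$, and $d_n\to0$. Consistency over $\mathcal F_\psi$ then holds exactly when

$$\liminf\,(k_1-n/2)\,n^{\gamma-1}(\log n)^\gamma>0 .$$

For $\gamma=1$ the second condition in (iii) always holds. The window $[1,n]$ then gives the theorem of Babu (1986).

## 6. Asymptotic Efficiency

Theorem 3.1 suggests the rescaled estimators

$$\tilde H_n(x)=H_n^\circ(x\rho_n^{1/2}),\qquad\tilde\sigma_n^2=\hat\sigma_n^2/\rho_n .$$

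Let $B$ be a two-sided standard Brownian motion, and let $M=\sup_t\phi(t)|B(t)|$. For the ordinary bootstrap, limit laws of the following kind are due to Falk and Reiss (1989) and to Hall and Martin (1988).

**Theorem 6.1.** *Suppose that (2) holds, $k_2\to\infty$ and $n-k_1\to\infty$. Then $\varepsilon_n\to0$ and*

$$\|\tilde H_n-H_n\|=m_n^{-1/2}M_n+O_P(\varepsilon_n),$$

*where $M_n$ converges in law to $M$.*

**Proof.** We have $n\kappa_n\ge\min(k_2,np)$ and $n(1-\kappa_n)\ge\min(n-k_1,n-np)$, so $\varepsilon_n\to0$. By (4), Lemma 7.7 applies, and we use its notation. Maxima are taken over $|j-h|\le\eta n$.

Note that $\tilde H_n(\sigma x)=P_\circ(x_R\le x)$. With probability tending to one, the value of this step function at $x_j$ is $P_\circ(R\le j)$, and its left limit there is $P_\circ(R\le j-1)$. By Lemma 7.5(b) and (4), both equal $\Phi(t_j)+O(\varepsilon_n)$. At the two extreme indices, $\Phi(t_j)$ is within $O(m_n/n)$ of 0 or 1. Monotonicity therefore gives

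$$\sup_x|\tilde H_n(\sigma x)-\Phi(x)|=\max_j|\Phi(x_j)-\Phi(t_j)|+O_P(\varepsilon_n).$$

On the event that $|x_j-t_j|\le1+|t_j|/2$ for all these $j$, Taylor's formula yields

$$|\Phi(x_j)-\Phi(t_j)-\phi(t_j)(x_j-t_j)|\le C(x_j-t_j)^2e^{-ct_j^2}.$$

It follows from (12), (13) and (4) that, uniformly in $j$,

$$\Phi(x_j)-\Phi(t_j)=m_n^{-1/2}\phi(t_j)B_n(t_j)+O_P(\varepsilon_n).$$

Put $M_n=\max_j\phi(t_j)|B_n(t_j)|$. It converges in law to $M$, by the convergence of $B_n$ on compact sets and (12). Finally, under (2) we have $\sup_x|H_n(\sigma x)-\Phi(x)|=O(n^{-1/2})$ (Serfling (1980, Theorem 2.3.3.C)). ∎

If $\kappa_n\to\kappa\in(0,1)$, then $n^{1/4}\|\tilde H_n-H_n\|$ converges in law to $\tau^{-1/2}\lambda(\kappa)^{-1/4}M$. For $\kappa<p$, this is a strictly smaller multiple of $M$ than the ordinary bootstrap gives.

If $k_2$ is of exact order $n^{2/3}$, the error is $O_P(n^{-1/3})$. This rate is known for the $m$ out of $n$ bootstrap (Sakov and Bickel (2000), Arcones (2003)). Here it is attained with resamples of size $n$.

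**Theorem 6.2.** *Suppose that $\kappa_n\to\kappa<1$ and $\liminf k_1/n>\max(\xi,1-\xi)$. If (1) holds, then $\tilde\sigma_n^2\to\sigma^2$ almost surely. If (2) holds, then*

$$n^{1/4}\Big(\frac{\tilde\sigma_n^2}{\sigma^2}-1\Big)\ \xrightarrow{d}\ N\Big(0,\ \frac{2}{\tau\sqrt{\pi\lambda(\kappa)}}\Big).$$

*Neither statement needs a tail condition.*

**Proof.** By Lemma 7.5(a), $R/n$ stays in a fixed compact subset of $(0,1)$ for large $n$. Also $\rho_n\to\lambda(\kappa)\in(0,\infty)$. The first assertion now follows from Lemmas 7.5(c),(d) and 7.6.

For the second, use the notation of Lemma 7.7. We have $\tilde\sigma_n^2/\sigma^2=\mathrm{var}_\circ(x_R)$, and $m_n$ is of exact order $\sqrt n$. For the possible values $j$ of $R$ with $|j-h|>\eta n$, we have $x_j=O_P(\sqrt n)$ uniformly, while $|t_j|$ is at least a constant multiple of $\sqrt n$. In view of (12), the expansion (13) thus holds on the whole support of $R$, with remainder $O_P(n^{-1/2})(1+t_j^2)$.

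By Lemma 7.5(c), all moments of $t_R$ are bounded. Therefore

$$\mathrm{var}_\circ(x_R)=\mathrm{var}_\circ(t_R)+2m_n^{-1/2}\,\mathrm{cov}_\circ\{t_R,B_n(t_R)\}+O_P(n^{-1/2}). \tag{6}$$

Integrate the bound of Lemma 7.5(b) over $|t|\le n^{1/12}$, and use the sixth moment outside that interval. This gives $E_\circ t_R=O(n^{-1/3})$ and $E_\circ t_R^2=1+O(n^{-1/3})$. So (6) becomes

$$\mathrm{var}_\circ(x_R)=1+2m_n^{-1/2}E_\circ\{t_RB_n(t_R)\}+o_P(n^{-1/4}).$$

The law of $t_R$ is nonrandom and converges to $N(0,1)$. For fixed $K$, the extended continuous mapping theorem gives

$$E_\circ\{t_RB_n(t_R)I(|t_R|\le K)\}\xrightarrow{d}\int_{-K}^Kt\phi(t)B(t)\,dt .$$

By (12) and the bounded third moment of $t_R$, the omitted part is at most $K^{-1}O_P(1)$, uniformly in $K\ge1$. Hence $E_\circ\{t_RB_n(t_R)\}$ converges in law to $\int t\phi(t)B(t)\,dt=\int\phi\,dB$. This variable is centered normal with variance $1/(2\sqrt\pi)$. Since $m_n\sim\tau\{n\lambda(\kappa)\}^{1/2}$, the result follows. ∎

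**Corollary 6.1.** *Suppose that (2) holds.*

(a) *If $d_n=o(n^{-1/4})$, then $n^{1/4}\|H_n^\circ-H_n\|\xrightarrow{d}\tau^{-1/2}M$.*

(b) *If $n^{1/4}(\kappa_n-p)\to a\in\mathbb R$ and $\liminf k_1/n>\max(\xi,1-\xi)$, then*

$$n^{1/4}\Big(\frac{\hat\sigma_n^2}{\sigma^2}-1\Big)\xrightarrow{d}N\Big(-\frac{ae}{e-2},\ \frac2{\tau\sqrt\pi}\Big).$$

**Proof.** For (a), apply Theorem 6.1 to the window $[1,n]$ and use Theorem 4.1. For (b), use Theorem 6.2 together with $\rho_n=\lambda(\kappa_n)+O(n^{-1/2})$ and $\lambda'(p)=-e/(e-2)$. ∎

Conditions C.1–C.4 all give $a=0$. Thus the windows in Theorem 5.1 of JMP share the same limit laws. The law in (b) is then the one that Hall and Martin (1988) obtain for the ordinary bootstrap under a moment condition.

Rescaling improves on this law. For the median, take $k_1=k_2=\lceil\kappa n\rceil$ with $1/2<\kappa<p$. The asymptotic variance of $\tilde\sigma_n^2$ is then $\lambda(\kappa)^{-1/2}$ times that of the ordinary bootstrap. This ratio is below 1, and it tends to about $0.792$ as $\kappa\downarrow1/2$. The gain is in the constant only. Faster rates are available from other methods, such as those of Bloch and Gastwirth (1968) and Cheung and Lee (2005).

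Corollary 6.1 may appear to conflict with Table 3 of JMP, where the bias of several windows persists at $n=1000$. A possible reason lies in the second sampling algorithm of their Section 2. It selects $k_2$ labels, includes $k_1$ of them once, and draws the other $n-k_1$ terms with replacement from the selected labels.

This algorithm does not generate $P_\circ$. Two of its terms coincide with probability $1/k_2$, unless both are among the $k_1$ forced ones. Counting coincident pairs shows that it replaces $\rho_n$ in the variance formula of Theorem 3.1 by

$$\frac{n(n-1)-k_1(k_1-1)}{(n-1)k_2}.$$

For $k_1\sim np$ and $k_2=n$ this tends to $1-p^2\approx0.60$, whereas $\rho_n\to1$. For their Methods 2 and 6 at $n=1000$ it equals $0.62$ and $0.58$. For normal data, their table implies mean estimates of about $0.63$ and $0.59$ times that of the ordinary bootstrap. We cannot confirm which algorithm was used.

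## Appendix

A nonnegative sequence is called log-concave if its support is an interval and $a_r^2\ge a_{r-1}a_{r+1}$ for all $r$. This property is preserved by products, convolutions and tail sums. We write $x^{(r)}=x(x-1)\cdots(x-r+1)$ and, as in Section 3,

$$v=(1-1/n)\rho_n,\qquad V=n^{-1}\sum(N_i-1)^2.$$

**Lemma 7.1.** *Let $b\ge1$ and $0\le l_1\le l_2\le b$. The number of maps from $r$ points into $b$ points whose range has size in $[l_1,l_2]$ is log-concave in $r\ge0$.*

**Proof.** Draw uniformly with replacement from $b$ points. Let $G$ be the number of draws needed to see $l_1$ distinct values. Let $G'$ be the further number needed to see $l_2+1$, with $G'=\infty$ if $l_2=b$.

These variables are independent. Apart from the case $G'=\infty$, each is a sum of independent, possibly degenerate, geometric variables. The number in question is $b^r$ times

$$P(G\le r<G+G')=\sum_{s=0}^rP(G=s)P(G'>r-s),$$

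which is a convolution of log-concave sequences. ∎

**Lemma 7.2.** *For every window, $E_\circ V=v$, $\mathrm{var}_\circ V\le2v/n$, and $E_\circ N_1^{(r+1)}\le v^r$ for $r\ge1$. Moreover, $E_\circ|N_1-1|^3\le v+v^2$.*

**Proof.** Fix a forest with $r$ edges on the positions $1,\ldots,n$. Label sequences that are constant on its components correspond to sequences of length $n-r$ with the same range. By Lemma 7.1, $\alpha_s$ is log-concave in $s$. Hence

$$P_\circ(J_a=J_b\text{ for every edge }ab)=n^{-r}\alpha_{n-r}/\alpha_n\le(\rho_n/n)^r, \tag{7}$$

with equality when $r=1$.

Now $nV=2\sum_{a<b}I(J_a=J_b)$, which gives the mean of $V$. Any two distinct edges form a forest. By (7), these indicators therefore have nonpositive covariances, which gives the variance bound. Also

$$nE_\circ N_1^{(r+1)}=n^{(r+1)}P_\circ(J_1=\cdots=J_{r+1})\le nv^r.$$

The last assertion follows from $|x-1|^3\le x^{(3)}+(x-1)^2$, which holds for integers $x\ge0$. ∎

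**Lemma 7.3.** *For every window, the inequalities (3) hold, and*

$$E_\circ\nu_n/n\le g(v)\le E_\circ\nu_n/(n-1). \tag{8}$$

**Proof.** The case $k_1=n$ is immediate, so assume that $v>0$. Put $\bar\kappa=E_\circ\nu_n/n$ and $L=\#\{a\ge2:J_a=J_1\}$. Then $E_\circ L=v$ by (7). Since $\nu_n=\sum_a1/N_{J_a}$, we also have $E_\circ(1+L)^{-1}=\bar\kappa$.

*Proof of (8).* The probability $P_\circ(L=j)$ is proportional to $\binom{n-1}{j}A_{n-1-j}$. Here $A_r$ is the count in Lemma 7.1 for $b=n-1$ and $l_i=k_i-1$. So $j!\,P_\circ(L=j)$ is log-concave.

Let $Y$ be Poisson with mean $v$. It follows that $\{j:P_\circ(L=j)>P(Y=j)\}$ is a finite interval. We now use the standard crossing argument (see Whitt (1985)). Given a convex $\varphi$, choose an affine $\ell$ with $\varphi\le\ell$ on this interval and $\varphi\ge\ell$ at all other nonnegative integers. Then

$$\sum_j\{\varphi(j)-\ell(j)\}\{P_\circ(L=j)-P(Y=j)\}\le0.$$

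The means of $L$ and $Y$ agree, so $E_\circ\varphi(L)\le E\varphi(Y)$. The choice $\varphi(j)=1/(1+j)$ gives $\bar\kappa\le g(v)$.

Next, let $k_1=k_2=k$. Then $L\ge1$ means that $J_2,\ldots,J_n$ take exactly $k$ values and that $J_1$ is one of them. Thus $P_\circ(L\ge1)=k\rho_n/n=kv/(n-1)$. The choice $\varphi(j)=\max(1-j,0)$ gives $1-kv/(n-1)\le e^{-v}$, that is, $g(v)\le k/(n-1)$. This last inequality is trivial when $k=n$.

For a general window, $v=E_\circ V$ is the average, under the $P_\circ$ law of $\nu_n$, of its values for the windows $[k,k]$. Convexity of $g$ completes the proof of (8).

*The first part of (3).* The probabilities $P(\nu_n=k)=n^{-n}n^{(k)}S(n,k)$ are log-concave in $k$, because $S(n,k)$ is (Lieb (1968)). We have $|E\nu_n-np|\le1$. The indicators $I(N_i>0)$ are negatively correlated, so $\mathrm{var}\,\nu_n\le n/4$. An integer median $\mu$ of $\nu_n$ therefore satisfies

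$$E|\nu_n-\mu|\le\sqrt n/2,\qquad|\mu-np|\le1+\sqrt n/2.$$

By log-concavity, $E(\nu_n-l\mid\nu_n\ge l)$ is nonincreasing in $l$. With $l=\max(k_1,\mu)$ we get

$$E_\circ\nu_n\le E(\nu_n\mid\nu_n\ge l)\le l+E(\nu_n-\mu\mid\nu_n\ge\mu)\le l+\sqrt n .$$

Symmetrically, $E_\circ\nu_n\ge\min(k_2,\mu)-\sqrt n$. Since $E_\circ\nu_n\in[k_1,k_2]$, it lies within $\sqrt n$ of the point of the window nearest to $\mu$. Hence

$$|\bar\kappa-\kappa_n|\le\tfrac32n^{-1/2}+n^{-1}.$$

Both $\bar\kappa$ and $g(\rho_n)$ lie in $[(1-1/n)g(v),\,g(v)]$. For $\bar\kappa$ this is (8). For $g(\rho_n)$ it holds because $g$ decreases and $tg(t)$ increases. So $|g(\rho_n)-\kappa_n|\le\frac32n^{-1/2}+2n^{-1}\le3n^{-1/2}$.

*The second part of (3).* Jensen's inequality and (8) give $(1+v)^{-1}\le\bar\kappa\le g(v)\le2/(2+v)$. Therefore

$$(1-\bar\kappa)/\bar\kappa\le v\le2(1-\bar\kappa)/\bar\kappa .$$

It suffices to show that, for large $n$, the ratios $\bar\kappa/\kappa_n$ and $(1-\bar\kappa)/(1-\kappa_n)$ lie in $[c,C]$. For $\kappa_n\in[1/4,3/4]$, this follows from the bound on $|\bar\kappa-\kappa_n|$.

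For the other cases we use the bounded differences inequality (McDiarmid (1989)), which gives

$$P(|\nu_n-E\nu_n|\ge y)\le2\exp(-2y^2/n),\qquad y\ge0. \tag{9}$$

A mode of $\nu_n$ has probability at least $1/n$, so it equals $np+o(n)$. If $\kappa_n<1/4$, then $\kappa_n=k_2/n$ and the probabilities increase across the window. This gives $\kappa_n/2\le\bar\kappa\le\kappa_n$. If $\kappa_n>3/4$, we obtain $(1-\kappa_n)/2\le1-\bar\kappa\le1-\kappa_n$ in the same way. ∎

**Lemma 7.4.** *We have $n^{-1}\log\alpha_n\to0$ if and only if $d_n\to0$.*

**Proof.** The "only if" part follows from (9). For the converse, let $q(k)=P(\nu_n=k)$, and let $\rho(k)$ be the scale factor of the window $[k,k]$. Conditioning on $\nu_{n-1,n}$ gives

$$q(k)\{n-k\rho(k)\}=q(k-1)\,\rho(k-1)\,(n-k+1). \tag{10}$$

By (3) and (10), $q(k)/q(k-1)\to1$ uniformly over any range of $k$ on which $k/n\to p$ uniformly. If $d_n\to0$, the window contains an integer $k$ within $o(n)$ of a mode. The mode has probability at least $1/n$. Multiplying the intervening ratios gives $\alpha_n\ge q(k)\ge e^{-o(n)}$. ∎

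**Lemma 7.5.** *Under $P_\circ$ the following hold.*

(a) *$|R-h|\le n-k_1$.*

(b) *If $k_1<n$, then $\sup_t|P_\circ(R-h\le tm_n)-\Phi(t)|\le C\varepsilon_n$.*

(c) *If $\rho_n=O(1)$, then $E_\circ|R-h|^r=O(n^{r/2})$ for every $r>0$.*

(d) *If $\kappa_n\to\kappa>0$, then $(R-h)/\sqrt n$ converges in law to $N(0,\tau^2\lambda(\kappa))$. If $\kappa_n\to0$, then $\sup_yP_\circ(|R-y|\le K\sqrt n)\to0$ for every $K$.*

*Parts (c) and (d) also hold along subsequences.*

**Proof.** (a) At most $n-h$ labels exceed $R$, so $\nu_n\le R+n-h$. At most $h-1$ labels lie below $R$, so $\nu_n\le h+n-R$.

(b) We may take $n$ large. Put $W_j=N_1+\cdots+N_j$, so that $R\le j$ if and only if $W_j\ge h$. For $|j-h|\le\xi_0n/2$, put $u=j/n$ and $t=(j-h)/m_n$. Apply Theorem 3.1 to data consisting of $j$ values $-1$ and $n-j$ zeros. This gives

$$P_\circ(R\le j)=\Phi\big(t\tau/\sqrt{u(1-u)}\big)+O(\varepsilon_n).$$

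The factor $\tau/\sqrt{u(1-u)}$ is bounded away from zero and equals $1+O((1+|t|m_n)/n)$. Replacing it by 1 costs $O((1+m_n)/n)$. By monotonicity, extending the bound to the other integers $j$ costs $O(m_n/n)$. Extending it to all real $t$ costs $O(1/m_n)$. Now use (4).

(c) Given the unordered weights, $W_j-j$ is the sum of $j$ draws without replacement from the centered population $\{N_i-1\}$. Passing to draws with replacement can only increase the expectation of a convex function of the sum (Hoeffding (1963, Theorem 4)). The Marcinkiewicz–Zygmund inequality and Lemma 7.2 then give, for every $s\ge2$,

$$E_\circ|W_j-j|^s\le C_sn^{s/2}E_\circ|N_1-1|^s=O(n^{s/2}).$$

For an integer $y\ge1$, the event $|R-h|>y$ implies that $|W_j-j|\ge y$ for $j=h-y$ or for $j=h+y$. Thus $P_\circ(|R-h|>y)=O(n^{s/2}y^{-s})$, uniformly in $y$. Take $s>r$.

(d) For $0<\kappa<1$, use (b) and (3). For $\kappa=1$ we have $\rho_n\to0$, and Theorem 3.1 gives $\mathrm{var}_\circ W_j\le n\rho_n/4$. Chebyshev's inequality, used as in (c), shows that $(R-h)/\sqrt n\to0$ in probability.

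Finally, let $\kappa_n\to0$. When $k_2>n^{1/4}$, apply (b), noting that $\varepsilon_n=O(n^{-1/8})$ and $m_n/\sqrt n\to\infty$. When $k_2\le n^{1/4}$, use $P_\circ(R=j)\le P_\circ(N_j>0)\le k_2/n\le n^{-3/4}$. ∎

For the last two lemmas, write $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$.

**Lemma 7.6.** *Almost surely, uniformly in $1\le i,j\le n$,*

$$U_{j:n}-U_{i:n}=(j-i)/n+o(|j-i|/n+n^{-1/2}). \tag{11}$$

*If (1) holds then, almost surely, for all $K,\eta>0$:*

(a) *$\sqrt n(X_{j:n}-\theta_n)=(j-h)/\{\sqrt nf(\theta)\}+o(1)$, uniformly for $|j-h|\le K\sqrt n$;*

(b) *$\sqrt n|X_{j:n}-\theta_n|=O(1+|j-h|/\sqrt n)$, uniformly for $\min(j,n+1-j)\ge\eta n$.*

**Proof.** Divide $[0,1]$ into $b=\lceil n^{2/3}\rceil$ equal cells. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $n$, every cell count is within relative error $n^{-1/12}$ of $n/b$. Counting the cells between $U_{i:n}$ and $U_{j:n}$ bounds the error in (11) by $C(n^{-1/12}|j-i|/n+1/b)$.

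Under (1), $Q$ is continuously differentiable near $\xi$, with $Q'(\xi)=1/f(\theta)$. The mean value theorem gives (a). It also gives (b) for $|j-h|\le\delta n$, when $\delta>0$ is small. For the remaining $j$ in (b), the order statistics are almost surely uniformly bounded, and $|j-h|/\sqrt n>\delta\sqrt n$. ∎

**Lemma 7.7.** *Suppose that (2) holds, $m_n\to\infty$ and $m_n/n\to0$. For $1\le j\le n$ put*

$$t_j=(j-h)/m_n,\qquad x_j=nf(\theta)(X_{j:n}-\theta_n)/m_n.$$

*On a suitable probability space there are processes $B_n$ that converge in law to $B$ in the uniform metric on compact intervals and satisfy*

$$\max_j|B_n(t_j)|/(1+|t_j|)=O_P(1). \tag{12}$$

*Moreover, for some $\eta>0$ and uniformly for $|j-h|\le\eta n$,*

$$x_j=t_j+m_n^{-1/2}B_n(t_j)+O_P(m_n/n+n^{-1/2})(1+t_j^2). \tag{13}$$

*With probability tending to one, these $x_j$ are free of ties and satisfy $|x_j-t_j|\le1+|t_j|/2$.*

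**Proof.** Represent $U_{j:n}$ as $\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j$ is the $j$th partial sum of independent standard exponential variables. Put

$$B_n(t_j)=m_n^{-1/2}\{\Gamma_j-\Gamma_h-(j-h)\},$$

and interpolate linearly. Donsker's theorem gives the convergence. Kolmogorov's inequality bounds the probability that $\max_{|t_j|\le2^r}|B_n(t_j)|$ exceeds $K2^{r-1}$ by $8K^{-2}2^{-r}$. Summing over $r\ge0$ proves (12).

Under (2), $Q'$ is positive and Lipschitz near $\xi$. Also $\max_j|U_{j:n}-j/n|=O_P(n^{-1/2})$ and $\Gamma_{n+1}/n=1+O_P(n^{-1/2})$. For small $\eta$, with probability tending to one, there are no ties and the mean value theorem gives

$$x_j=\{t_j+m_n^{-1/2}B_n(t_j)\}(1+r_j),\qquad|r_j|\le C_F|j-h|/n+O_P(n^{-1/2}),$$

uniformly for $|j-h|\le\eta n$. Here $C_F$ is a nonrandom constant depending on $F$ and $\xi$. Together with (12), this proves (13). The last assertion follows on choosing $\eta$ so that $C_F\eta\le1/4$. ∎
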